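# Block-Structured Mixed-Integer Sets with Divisible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given positive rational capacities $C_1,\dots,C_n$ that form a chain under divisibility, we consider the mixed-integer set

$$\begin{aligned} A_ts+C_tD_tz_t&\ge b_t, \quad 1\le t\le n,\\ G_0s+\textstyle\sum_{t=1}^n C_tG_tz_t&\ge g,\\ z_t&\text{ integer},\quad t\in I, \end{aligned}$$

with integer matrices and arbitrary rational right-hand sides. We assume that the dimensions of $s$ and $g$ and the dimensions and entries of the $D_t$ are bounded by constants, and that the entries of the $A_t$ and $G_t$ are polynomially bounded. The capacities may be exponentially large and all distinct. We construct in polynomial time an extended formulation for the convex hull of this set. The result covers mixing sets with divisible capacities and a fixed number of continuous variables, bounded knapsack sets with divisible capacities and a fixed number of rows, and 4-block integer programs with fixed blocks. Without divisibility, with large entries in the $A_t$, or with two capacities in a block, exponential size can be unavoidable.

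**Keywords:** mixed-integer programming, extended formulations, divisible capacities, 4-block integer programs.

## 1 Introduction

Given positive rational numbers $C_1,\dots,C_n$ and a set $I\subseteq\{1,\dots,n\}$, let $BDIV$ be the set of real vectors $(s,z_1,\dots,z_n)$ such that

$$A_ts+C_tD_tz_t\ge b_t,\quad 1\le t\le n, \tag{1}$$

$$G_0s+\sum_{t=1}^nC_tG_tz_t\ge g, \tag{2}$$

$$z_t\text{ integer},\quad t\in I. \tag{3}$$

The matrices are integer and the right-hand sides are rational. The capacities are *divisible*: for $t,t'\in I$, one of $C_t/C_{t'}$ and $C_{t'}/C_t$ is an integer. We call the $t$-th system in (1) a *block*, the components of $s$ the *linking variables*, and (2) the *linking rows*. The vector $z_t$ of a block is either entirely integer or entirely continuous. Constraints on $s$ alone, including $s_i\in C_t\mathbb Z$ for some $t\in I$, can be written as further blocks.

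We use the following parameters.

- There are $d$ linking variables and $r$ linking rows.
- Each $D_t$ has at most $p$ rows, at most $p$ columns, and entries of absolute value at most $\Delta$, where $p,\Delta\ge1$.
- The entries of the $A_t$ and $G_t$ have absolute value at most $K$, a positive integer.
- The encoding length of (1)–(3) is $L$.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto that polyhedron. Its *size* is its number of variables and constraints. We call it *compact* if its size is polynomial in $L$.

Our main result (Theorem 8) is an extended formulation for $\operatorname{conv}(BDIV)$ whose size and construction time are at most

$$(\gamma KL)^{O(d+r+1)},$$

where $\gamma$ depends only on $p$ and $\Delta$. So if $d,r,p,\Delta$ are fixed and $K$ is polynomially bounded, the formulation is compact and linear optimization over $BDIV$ takes polynomial time. The number of distinct capacities, their ratios and the right-hand sides are unrestricted.

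Divisibility has mostly been studied one set at a time. The mixing set of Günlük and Pochet [14] has constraints $s+C_tz_t\ge b_t$ with equal capacities, so that $d=1$ and $r=0$. For divisible capacities, Zhao and de Farias [30] found a polynomial-time algorithm, and Conforti, Di Summa and Wolsey [5] found a formulation of quadratic size; see also [6]. Deppert, Jansen and Klein [9] solved the feasibility problem with two-sided constraints. For arbitrary capacities, optimization is NP-hard [11]. The divisible knapsack sets of Marcotte [21], Pochet and Wolsey [27], Pochet and Weismantel [26] and Wolsey and Yaman [29] have $d=0$ and $r=1$. In a different direction, de Vlas [10] decides integer feasibility of inequalities $c^ix-c^jy\le b$ in polynomial time for fixed $c$.

Conforti, Di Summa and Wolsey asked for the complexity and for a formulation of the set $CAP$, which has constraints $s_i+C_tz_t\ge b_{it}$, divisible capacities, and $q$ continuous variables $s_i$ bounded from below. Miller and Wolsey [25] had treated the case of one capacity. Theorem 8 gives a polynomial-time algorithm and a compact formulation for every fixed $q$.

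When all capacities equal one and all variables are integer, (1)–(3) is a *4-block integer program*. For fixed blocks, Hemmecke, Köppe and Weismantel [15] gave a polynomial-time algorithm, and fixed-parameter algorithms were found recently [16, 18]. When $r=0$, integer linking variables may have large coefficients [7, 12]; for continuous variables in such two-stage programs, see [3, 8]. The algorithms of [7, 12, 15, 16, 18] need the coefficients of $z_t$ in its own block to be small, whereas here they contain the factor $C_t$. We are not aware of an earlier compact formulation for the integer hull of a general 4-block program, even with unit capacities.

The approach of [5] is to expand $s$ in the number system given by the capacities. We expand all the variables, from the largest scale downwards. The usual automaton for a linear system [2] stores one carry per row, and so has exponentially many states. Three facts reduce this number to a polynomial.

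1. A block whose capacity lies below the current scale needs no carry of its own. Its digits can be chosen independently at each scale, from sets that depend only on $s$.
2. A block whose variables are already fixed imposes linear inequalities on $s$. By divisibility, these have few possible positions at the current scale. It is therefore enough to remember one cell of a hyperplane arrangement in $\mathbb R^d$.
3. Each linking row has polynomially many possible carries.

Section 2 defines the scales. Section 3 proves the splitting property behind the first fact. It combines two classical ideas, type cones [23] and the rounding argument for dilated lattice polytopes [4]; related decompositions of right-hand sides are used in [7, 12, 19, 20]. Sections 4–6 build the formulation. Section 7 shows that the exponent must grow linearly with $d$, and that three natural relaxations of our assumptions lead to exponential size.

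## 2 Remainders of a Number

If $I=\varnothing$, then $BDIV$ is a polyhedron and there is nothing to prove. So let $C_{\min}$ and $C_{\max}$ be the smallest and largest $C_t$ with $t\in I$. Let $\lambda_0=2^iC_{\max}$, where the integer $i\ge1$ is fixed in Section 4.

The *main scales* are $\lambda_0$ and the distinct numbers $C_t$, $t\in I$. Between two consecutive main scales $C<C'$, insert those of $2C,4C,8C,\dots$ that are smaller than $C'$. The resulting numbers

$$\lambda_0>\lambda_1>\dots>\lambda_J=C_{\min}$$

are the *scales*. We have $J\le n+\log_2(\lambda_0/C_{\min})$, and:

- **(S1)** $\lambda_{j-1}\le2\lambda_j$ for $1\le j\le J$.
- **(S2)** A main scale divides every larger scale.
- **(S3)** If $k\le j$ is the largest index such that $\lambda_k$ is a main scale, then $\lambda_j$ divides $\lambda_{k+1},\dots,\lambda_j$.

For a real number $\beta$ and a positive integer $w$, define

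$$S_0(\beta,w)=\{\beta\},\qquad S_j(\beta,w)=\bigl(S_{j-1}(\beta,w)+\lambda_j\mathbb Z\bigr)\cap[-w\lambda_j,w\lambda_j]. \tag{4}$$

These are the possible remainders of $\beta$ when we subtract multiples of $\lambda_1,\dots,\lambda_j$ in turn, always staying within $w$ times the current scale.

**Lemma 1.** *For $0\le j\le J$ we have $1\le|S_j(\beta,w)|\le(2w+1)^2$.*

*Proof.* Every coset of $\lambda_j\mathbb Z$ has at least one and at most $2w+1$ points in $[-w\lambda_j,w\lambda_j]$. In particular, the sets are nonempty.

Let $k$ be as in (S3). By (S2), $S_k(\beta,w)\subseteq\beta+\lambda_k\mathbb Z$, so this set has at most $2w+1$ elements. If $j>k$, then (S3) gives $S_j(\beta,w)\subseteq S_k(\beta,w)+\lambda_j\mathbb Z$, and the bound follows. □

## 3 Splitting a Block

If $\nu$ is an integer with $0\le\nu\le\mu-1$, then

$$[0,\mu]=\{0,1,\dots,\nu\}+[0,\mu-\nu].$$

The interval that remains does not depend on which integer is taken from the first set. We need the same property for an arbitrary block.

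Call an integer matrix *boxed* if all unit vectors and their negatives occur among its rows.

**Lemma 2.** *Let $D$ be a boxed $m\times p'$ matrix with $p'\le p$, and let $P(h)=\{x:Dx\ge h\}$. One can compute a finite family $\mathcal W(D)$ of nonsingular integer $m\times m$ matrices with the following properties.*

1. *The cones $W\mathbb R^m_+$, $W\in\mathcal W(D)$, cover $\mathbb R^m$.*
2. *Let $W\in\mathcal W(D)$ and $\mu\in\mathbb R^m_+$, and put $\nu_e=\max\{0,\lfloor\mu_e\rfloor-p\}$ for $1\le e\le m$. Then*

$$P(W\mu)=\bigl(P(W\nu)\cap\mathbb Z^{p'}\bigr)+P\bigl(W(\mu-\nu)\bigr). \tag{5}$$

*Proof.* A *basis* is a set $B$ of $p'$ row indices such that $D_B$ is nonsingular. Write $x_B(h)=D_B^{-1}h_B$. For all rows $i$ and bases $B$, consider the linear functions

$$h\mapsto h_i,\qquad h\mapsto D_ix_B(h)-h_i. \tag{6}$$

The kernels of the nonzero ones divide $\mathbb R^m$ into closed, pointed, full-dimensional rational cones. By Carathéodory's theorem, each such cone is covered by the cones spanned by $m$ linearly independent extreme rays of it. Represent each ray by an integer vector whose entries are divisible by every $\det D_B$. Let $\mathcal W(D)$ consist of the matrices with these $m$-tuples as columns. Property 1 holds, and $x_B(W_e)$ is integral for every basis $B$ and every column $W_e$ of $W\in\mathcal W(D)$.

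In (5), the inclusion $\supseteq$ follows by adding inequalities. For the converse, put $h=W\mu$. We first claim that

$$x_B(h)\in P(h)\ \text{ and }\ \mu_e>0\quad\Longrightarrow\quad x_B(W_e)\in P(W_e). \tag{7}$$

Let $f$ be a function of the second type in (6) for the basis $B$, so that $f(h)\ge0$. Either $f$ is nonnegative on all columns of $W$, or it is nonpositive on all of them. In the second case, $\sum_e\mu_ef(W_e)=f(h)\ge0$ forces $f(W_e)=0$ whenever $\mu_e>0$. This proves (7).

Now let $x\in P(h)$. Since $P(h)$ is a polytope, $x$ is a convex combination $\sum_{i=0}^p\theta_ix_{B_i}(h)$ of vertices. Hence

$$x=\sum_{e=1}^m\sum_{i=0}^p\theta_i\mu_e\,x_{B_i}(W_e).$$

If $\nu_e>0$, then $\sum_i\lfloor\theta_i\mu_e\rfloor>\mu_e-p-1\ge\nu_e-1$. So for every $e$ there are integers $\eta_{ie}$ with $0\le\eta_{ie}\le\theta_i\mu_e$ and $\sum_i\eta_{ie}=\nu_e$. The vector $z=\sum_{e,i}\eta_{ie}x_{B_i}(W_e)$ is integral. By (7), $Dz\ge W\nu$ and $D(x-z)\ge W(\mu-\nu)$. □

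There are finitely many boxed matrices $D$ with at most $3p$ rows, at most $p$ columns and entries bounded by $\Delta$. Over all of them and all $W\in\mathcal W(D)$, let $\delta$ be the least common multiple of the numbers $|\det W|$. Let $\omega$ be $2(p+1)$ times the largest $\ell_1$-norm of a row of such a $W$. Both integers depend only on $p$ and $\Delta$.

Since $D$ is boxed, $\|x\|_\infty\le\|h\|_\infty$ for $x\in P(h)$. Therefore

$$x\in P(W\mu),\ \ \|\mu\|_\infty\le2(p+1)\lambda\quad\Longrightarrow\quad\|x\|_\infty\le\omega\lambda. \tag{8}$$

From now on, $\gamma$ denotes a sufficiently large number depending only on $p$ and $\Delta$.

## 4 A Normal Form and Its Cells

We first make three changes to (1)–(3).

First, we turn the linking rows into equations. Each slack variable forms a new continuous block, and $n$ now counts these blocks too.

Second, we use the variables $x_t=C_tz_t$ and $s/\delta$, and call the latter $s$ again. This multiplies $G_0$ and every $A_t$ by $\delta$. Let $p_t$ be the dimension of $x_t$, and let $N=d+\sum_tp_t$. Condition (3) becomes $x_t\in\Lambda_t$, where

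$$\Lambda_t=C_t\mathbb Z^{p_t}\ \text{ for }t\in I,\qquad\Lambda_t=\mathbb R^{p_t}\ \text{ for }t\notin I.$$

Third, we pass to a bounded set by Meyer's argument [24]. Let $X'$ be the current set, and let $\mathcal C$ be the cone defined by its linear constraints with zero right-hand sides. If the linear relaxation is nonempty, it is the sum of a polytope and $\mathcal C$, both generated by vectors of polynomial encoding length [28, Theorem 10.2]. Scale the generators of $\mathcal C$ to lie in $C_{\max}\mathbb Z^N$. Adding a generator to a point of $X'$ then gives a point of $X'$. Conversely, a point of $X'$ is a point of the polytope plus a nonnegative combination of at most $N$ generators, and removing the integer parts of the coefficients leaves a point of $X'$. Thus

$$\operatorname{conv}(X')=\operatorname{conv}\bigl(X'\cap[-U,U]^N\bigr)+\mathcal C \tag{9}$$

for a computable integer $U$ of polynomial encoding length. We add the bounds on $x_t$ to block $t$, which makes $D_t$ boxed with at most $3p$ rows. We translate $s$ so that it ranges over $[0,2U]^d$, adjusting the right-hand sides.

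Write $P_t(h)=\{x_t:D_tx_t\ge h\}$, $\xi=(s,x_1,\dots,x_n)$ and $G=(G_0,\dots,G_n)$. By (9), it suffices to give a formulation for $\operatorname{conv}(X)$, where

$$\begin{aligned}X^0&=\{\xi:\ s\in[0,2U]^d,\ \ x_t\in\Lambda_t\cap P_t(b_t-A_ts)\text{ for }1\le t\le n\},\\ X&=\{\xi\in X^0:\ G\xi=g\}.\end{aligned} \tag{10}$$

A *multiplier* is a component of one of the affine maps

$$s\mapsto W^{-1}(b_t-A_ts),\qquad 1\le t\le n,\ W\in\mathcal W(D_t).$$

Its gradient is integral, because the entries of $A_t$ are multiples of $\delta$. We now fix $\lambda_0$ so large that $\lambda_0>2U$ and every multiplier is smaller than $\lambda_0$ on $[0,2U]^d$. This can be done with $J\le(\gamma L)^{O(1)}$.

Let $\Phi_0$ consist of the following affine functions of $s$:

- $s_i$, $\ 2U-s_i$ and $s_i-\lambda_0$, for $1\le i\le d$;
- $\mu(s)-k\lambda_j$, for every multiplier $\mu$ and all integers $0\le k\le p$ and $0\le j\le J$;
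- the components of $A_ts-b_t$, for $1\le t\le n$.

All their gradients are integral. Let the integer $H\le\gamma(d+1)K$ bound the $\ell_1$-norms of these gradients, and put $w_1=H+p+1$. For $1\le j\le J$ define

$$\Phi_j=\{\,s\mapsto as+\beta':\ (s\mapsto as+\beta)\in\Phi_0,\ \beta'\in S_j(\beta,w_1)\,\}.$$

By (4), these families have the following property:

$$(s\mapsto as+\beta)\in\Phi_{j-1},\ \ \beta'\in\beta+\lambda_j\mathbb Z,\ \ |\beta'|\le w_1\lambda_j\quad\Longrightarrow\quad(s\mapsto as+\beta')\in\Phi_j. \tag{11}$$

A *cell* of $\Phi_j$ is a nonempty subset of $\mathbb R^d$ obtained by requiring, for each $\phi\in\Phi_j$, either $\phi(s)\ge0$ or $\phi(s)<0$. The functions $s_i$ and $s_i-\lambda_j$ belong to $\Phi_j$, so the cube $[0,\lambda_j)^d$ is a union of cells. We call these the *$j$-cells*.

A family of $m$ affine functions on $\mathbb R^d$ has at most $(m+1)^d$ cells. They can be listed, each with a sample point, by adding one function at a time and solving linear programs. By Lemma 1, for every $j$ the number of $j$-cells is at most

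$$M=\bigl(|\Phi_0|(2w_1+1)^2+1\bigr)^d\le(\gamma KL)^{O(d)}. \tag{12}$$

**Lemma 3.** *Let $1\le j\le J$ and $\lambda=\lambda_j$.*

1. *For $\phi\in\Phi_{j-1}$ and $u\in\mathbb Z^d$, the value $\lfloor\phi(s+\lambda u)/\lambda\rfloor$ is constant on each $j$-cell.*
2. *If $\lambda$ is a main scale and $\phi\in\Phi_0$, then $\lfloor\phi(s)/\lambda\rfloor$ is constant on each $j$-cell.*
3. *Every $(j-1)$-cell is a disjoint union of sets $R'+\lambda u$, where $R'$ is a $j$-cell and $u\in\{0,1\}^d$.*

*Proof.* Write $\phi(s)=as+\beta$. For an integer $k$, we have $\phi(s+\lambda u)-k\lambda=as+\beta'$ with $\beta'\in\beta+\lambda\mathbb Z$. If $|\beta'|\le w_1\lambda$, this function belongs to $\Phi_j$ by (11). Otherwise it has constant sign on $[0,\lambda)^d$, where $|as|\le H\lambda$. In both cases, $\phi(s+\lambda u)\ge k\lambda$ holds everywhere or nowhere on a given $j$-cell. This proves 1.

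For 2, pick any $\beta'\in S_{j-1}(\beta,w_1)$. By (S2), $\beta'-\beta\in\lambda\mathbb Z$. Now apply 1 to $as+\beta'$ with $u=0$.

For 3, the sets $R'+\lambda u$ partition $[0,2\lambda)^d$, which contains $[0,\lambda_{j-1})^d$ by (S1). By 1, each of them lies in a single cell of $\Phi_{j-1}$. □

## 5 The Set without Linking Rows

The cube $[0,2U]^d$ is a union of $0$-cells. Fix one of them, say $R_0$. We build a directed graph with layers $0,\dots,J$ that describes the points of $X^0$ with $s\in R_0$.

Every multiplier belongs to $\Phi_0$. So by Lemma 2, for each block $t$ we can choose $W^t\in\mathcal W(D_t)$ such that

$$\mu^t(s)=(W^t)^{-1}(b_t-A_ts)\ge0\quad\text{for all }s\in R_0.$$

Let $\mu=(\mu^1,\dots,\mu^n)$, and let the index $e$ run over all components of $\mu$.

A node of layer $j$ is a pair $v=(R,\ell)$. Here $R$ is a $j$-cell, and $\ell=(\ell^1,\dots,\ell^n)$ is an affine map that differs from $\mu$ by a constant vector and satisfies, for every $e$,

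$$\ell_e\in\Phi_j,\qquad0\le\ell_e(s)<(p+1)\lambda_j\quad\text{for }s\in R. \tag{13}$$

The cell contains what is left of $s$, and $W^t\ell^t(s)$ is what is left of the right-hand side of block $t$. Layer $0$ consists of the *root* $(R_0,\mu)$.

Suppose that layer $j-1$ has been built, and put $\lambda=\lambda_j$. Take a node $v=(R,\ell)$ of that layer, a vector $u\in\{0,1\}^d$ and a $j$-cell $R'$ with $R'+\lambda u\subseteq R$. Choose $\bar s\in R'$ and define

$$\nu_e=\max\left\{0,\left\lfloor\frac{\ell_e(\bar s+\lambda u)}{\lambda}\right\rfloor-p\right\},\qquad\ell'_e(s)=\ell_e(s+\lambda u)-\lambda\nu_e. \tag{14}$$

By Lemma 3, $\nu_e$ does not depend on $\bar s$. Gradients are integral, so

$$\ell'_e-\ell_e\text{ is a constant in }\lambda\mathbb Z. \tag{15}$$

On $R'$ we have $0\le\ell'_e<(p+1)\lambda$. Hence $|\ell'_e(0)|\le(H+p+1)\lambda=w_1\lambda$, and $\ell'_e\in\Phi_j$ by (11). Thus $v'=(R',\ell')$ satisfies (13).

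For each choice of $v$, $u$ and $R'$, we put $v'$ in layer $j$ and add an arc from $v$ to $v'$. Equal pairs in a layer are identified, and parallel arcs are allowed.

The map $\ell$ has components for all $n$ blocks. The next lemma shows that it nevertheless takes few values.

**Lemma 4.** *Every layer has at most $M^2$ nodes.*

*Proof.* The functions $\mu_e-k\lambda_j$ with $0\le k\le p$ belong to $\Phi_0$. Therefore

$$\kappa_{ej}=\min\{p,\lfloor\mu_e(s)/\lambda_j\rfloor\}$$

is constant on $R_0$. We claim that every node $(R,\ell)$ of a layer $j\ge1$ satisfies

$$\lfloor\ell_e(s)/\lambda_j\rfloor=\kappa_{ej}\quad\text{for }s\in R. \tag{16}$$

Take a path from the root to this node, and let $u^1,\dots,u^j$ be the vectors $u$ of its arcs. Given $s^j\in R$, put $s^{i-1}=s^i+\lambda_iu^i$ for $i=j,\dots,1$. Then $s^i$ lies in the cell of the node of the path in layer $i$. Let $\rho_i$ be the value at $s^i$ of the $e$-th function of that node. We have $\rho_0=\mu_e(s^0)$, and (14) gives

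$$\rho_i\le\rho_{i-1},\qquad\lfloor\rho_i/\lambda_i\rfloor=\min\{p,\lfloor\rho_{i-1}/\lambda_i\rfloor\}.$$

Moreover, $\rho_i<\rho_{i-1}$ implies $\rho_i\ge p\lambda_i$.

If $\rho_{j-1}=\rho_0$, then (16) follows at once. Otherwise let $i\le j-1$ be the last index with $\rho_i<\rho_{i-1}$. Then $\rho_0\ge\rho_{j-1}=\rho_i\ge p\lambda_i\ge p\lambda_j$, so both sides of (16) equal $p$. This proves the claim.

By (16), the function $\ell_e$ is determined by $R$ and by its constant term modulo $\lambda_j$. If $\lambda_j$ is a main scale, then $\ell_e-\mu_e\in\lambda_j\mathbb Z$ by (15) and (S2). So the node is determined by $R$, and the layer has at most $M$ nodes.

For any other $j$, let $k$ be as in (S3), and let $(\hat R,\hat\ell)$ be an ancestor of the node in layer $k$. Then $\ell_e-\hat\ell_e\in\lambda_j\mathbb Z$ by (15) and (S3). The node is determined by this ancestor and by $R$, which leaves at most $M^2$ possibilities. □

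We now attach sets to the nodes and arcs. Block $t$ is *open* at layer $j$ if $t\notin I$ or $C_t<\lambda_j$, and *closed* otherwise. All blocks are open at layer $0$, and only the continuous ones are open at layer $J$. For a node $v=(R,\ell)$ of layer $j$, let $X(v)$ be the set of vectors $\xi$ such that

$$s\in R,\qquad x_t\in\Lambda_t\cap P_t\bigl(W^t\ell^t(s)\bigr)\ \text{ if $t$ is open},\qquad x_t=0\ \text{ if $t$ is closed}.$$

At the root, this is the set of points of $X^0$ with $s\in R_0$.

Let $\alpha$ be an arc from $(R,\ell)$ in layer $j-1$ to $(R',\ell')$ in layer $j$, with $\lambda$, $u$, $\bar s$ and $\nu=(\nu^1,\dots,\nu^n)$ as in (14). Its *digit set* is $Z_\alpha=\{u\}\times Z_{\alpha,1}\times\dots\times Z_{\alpha,n}$, where

$$Z_{\alpha,t}=\begin{cases}\mathbb Z^{p_t}\cap P_t(W^t\nu^t)&\text{if $t$ is open at layer }j,\\[2pt] \mathbb Z^{p_t}\cap P_t\bigl(\lambda^{-1}W^t\ell^t(\bar s+\lambda u)\bigr)&\text{if }t\in I\text{ and }C_t=\lambda,\\[2pt] \{0\}&\text{if $t$ is closed at layer }j-1.\end{cases} \tag{17}$$

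These cases are exhaustive, because every $C_t$ with $t\in I$ is a scale.

**Lemma 5.** *The set $Z_\alpha$ does not depend on $\bar s\in R'$, and $Z_\alpha\subseteq[-\omega,\omega]^N$. For every node $v$ of layer $j$, $X(v)\subseteq[-\omega\lambda_j,\omega\lambda_j]^N$.*

*Proof.* Only the second case of (17) could depend on $\bar s$. There $\lambda$ is a main scale. By (15) and (S2), and since $W^t$ and $A_t$ are integer matrices, there is an integer vector $k$ with

$$W^t\ell^t(s+\lambda u)=b_t-A_ts+\lambda k\quad\text{for all }s.$$

The integer points of $P_t(h)$ depend only on $\lceil h\rceil$. Here $\lceil h\rceil=k-\lfloor(A_t\bar s-b_t)/\lambda\rfloor$, which is constant on $R'$ by part 2 of Lemma 3.

By (13) and (S1), $0\le\nu_e\le\ell_e(\bar s+\lambda u)/\lambda<2(p+1)$. The bound on $Z_\alpha$ follows from (8). The bound on $X(v)$ follows from (8) and (13). □

**Lemma 6.** *For $1\le j\le J$ and every node $v$ of layer $j-1$,*

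$$X(v)=\bigcup_{\alpha=(v,v')}\bigl(\lambda_jZ_\alpha+X(v')\bigr). \tag{18}$$

*Proof.* Let $v=(R,\ell)$ and $\lambda=\lambda_j$. By part 3 of Lemma 3, the sets $R'+\lambda u$ of the arcs leaving $v$ partition $R$. Fix such an arc $\alpha$, with head $(R',\ell')$, and a point $s=s'+\lambda u$ with $s'\in R'$. For this value of $s$, both sides of (18) are Cartesian products over the blocks. We compare them block by block.

Suppose that $t$ is open at layer $j$. Apply Lemma 2 to the vector $\ell^t(s)/\lambda$ and multiply (5) by $\lambda$. This gives

$$P_t\bigl(W^t\ell^t(s)\bigr)=\lambda Z_{\alpha,t}+P_t\bigl(W^t\ell'^{\,t}(s')\bigr).$$

By (S2), $\lambda Z_{\alpha,t}$ is contained in the group $\Lambda_t$. So the identity still holds when both polytopes are intersected with $\Lambda_t$, as required.

Suppose that $t\in I$ and $C_t=\lambda$. Taking $\bar s=s'$ in (17), we get $\Lambda_t\cap P_t(W^t\ell^t(s))=\lambda Z_{\alpha,t}$. Since $x_t=0$ on $X(v')$, the two sides agree.

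Finally, if $t$ is closed at layer $j-1$, both factors equal $\{0\}$. □

## 6 The Main Result

Lemma 6 describes every point of $X^0$, and not only the vertices of its convex hull. This is what allows us to add the linking rows.

Take the disjoint union of the graphs of Section 5 over all $0$-cells $R_0\subseteq[0,2U]^d$. Each node has at most $2^dM$ outgoing arcs. So by Lemma 4 the union has at most $2^dJM^4$ arcs.

The entries of $G$ are bounded by $\delta K$. Put $w_2=\omega\delta KN$ and

$$Y_j=S_j(g_1,w_2)\times\dots\times S_j(g_r,w_2).$$

Then $Y_0=\{g\}$, and $|Y_j|\le(2w_2+1)^{2r}$ by Lemma 1. For a node $v$ and $y\in\mathbb R^r$, let

$$X(v,y)=\{\xi\in X(v):G\xi=y\}.$$

We define an acyclic network $\mathcal N$ in which each arc $a$ carries a vector $\chi_a\in\mathbb R^N$. Its nodes are:

- a source;
- $(v,y)$, for $0\le j\le J$, every $v$ in layer $j$ and every $y\in Y_j$;
- $(\alpha,y,t,\eta)$, for $1\le j\le J$, every arc $\alpha$ entering layer $j$, $y\in Y_{j-1}$, $0\le t\le n$, and $\eta\in\mathbb Z^r$ with $\|\eta\|_\infty\le w_2$.

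The source has an arc, carrying the zero vector, to $(v,g)$ for each root $v$. Now let $\alpha=(v,v')$ enter layer $j$, let $u$ be its vector in (14), and let $y\in Y_{j-1}$. We add the following arcs whenever both ends are nodes of $\mathcal N$:

- from $(v,y)$ to $(\alpha,y,0,G_0u)$, carrying $\lambda_ju$ in the coordinates of $s$;
- from $(\alpha,y,t-1,\eta)$ to $(\alpha,y,t,\eta+G_tz)$, for $1\le t\le n$ and $z\in Z_{\alpha,t}$, carrying $\lambda_jz$ in the coordinates of $x_t$;
- from $(\alpha,y,n,\eta)$ to $(v',y-\lambda_j\eta)$, carrying the zero vector.

All unspecified coordinates are zero.

A *terminal* is a node $\tau=(v,y)$ with $v$ in layer $J$ and $X(v,y)\ne\varnothing$. At layer $J$ all integer blocks are closed, so $X(v,y)$ is a bounded set defined by weak and strict linear inequalities. As it is nonempty, its closure is obtained by making all the inequalities weak. Write this polytope as

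$$F_\tau=\{\xi:Q_\tau\xi\ge q_\tau\}.$$

**Lemma 7.** *The set $X$ is the union of the sets $\sum_{a\in\pi}\chi_a+F_\tau$, over all terminals $\tau$ and all paths $\pi$ in $\mathcal N$ from the source to $\tau$.*

*Proof.* Let $v$ be in layer $j-1$ and $y\in Y_{j-1}$. Lemma 6 gives

$$X(v,y)=\bigcup_{\alpha=(v,v')}\ \bigcup_{\zeta\in Z_\alpha}\bigl(\lambda_j\zeta+X(v',\,y-\lambda_jG\zeta)\bigr). \tag{19}$$

If a term on the right is nonempty, then $\|y-\lambda_jG\zeta\|_\infty\le w_2\lambda_j$ by Lemma 5. Since $G\zeta$ is integral, (4) shows that $y-\lambda_jG\zeta\in Y_j$. We may therefore keep only the terms with $y-\lambda_jG\zeta\in Y_j$.

For $\zeta=(u,\zeta_1,\dots,\zeta_n)\in Z_\alpha$, every partial sum $G_0u+G_1\zeta_1+\dots+G_t\zeta_t$ has $\ell_\infty$-norm at most $w_2$, again by Lemma 5. Hence the terms we keep correspond exactly to the paths of $\mathcal N$ from $(v,y)$ to nodes $(v',y')$ with $v'$ in layer $j$. The path of a term ends at $(v',y-\lambda_jG\zeta)$, and its vectors add up to $\lambda_j\zeta$.

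The set $X$ is the union of the sets $X(v,g)$ over the roots $v$. Applying (19) for $j=1,\dots,J$ proves the lemma with $X(v,y)$ in place of $F_\tau$. Since $X$ is closed, we may replace each of these sets by its closure. □

**Theorem 8.** *Let $BDIV$ be defined by (1)–(3) with divisible capacities, and let $d,r,p,\Delta,K,L$ be as in Section 1. Then $\operatorname{conv}(BDIV)$ has an extended formulation of size*

$$(\gamma KL)^{O(d+r+1)},$$

*where $\gamma$ depends only on $p$ and $\Delta$, and the constant in the exponent is absolute. Within a time bound of the same form, one can construct the formulation and optimize over $BDIV$ any linear function of encoding length at most $L$.*

*Proof.* Introduce a variable $f_a$ for each arc of $\mathcal N$ and a vector $\xi_\tau\in\mathbb R^N$ for each terminal. Let $f^{\rm in}(\sigma)$ and $f^{\rm out}(\sigma)$ be the sums of the $f_a$ over the arcs entering and leaving a node $\sigma$. Consider the system

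$$\xi=\sum_af_a\chi_a+\sum_\tau\xi_\tau, \tag{20}$$

$$f\ge0,\qquad f^{\rm out}(\text{source})=1, \tag{21}$$

$$f^{\rm in}(\sigma)=f^{\rm out}(\sigma)\quad\text{if $\sigma$ is neither the source nor a terminal}, \tag{22}$$

$$Q_\tau\xi_\tau\ge f^{\rm in}(\tau)\,q_\tau\quad\text{for every terminal }\tau. \tag{23}$$

This is the flow formulation of a dynamic program [22], combined with Balas' formulation of a union of polytopes [1]. We show that it projects onto $\operatorname{conv}(X)$.

By Lemma 7, each point of $X$ extends to a solution in which $f$ is the incidence vector of a path. So the projection contains $\operatorname{conv}(X)$.

Conversely, take a solution of (20)–(23). As $\mathcal N$ is acyclic, $f$ is a convex combination of paths $\pi$ from the source to terminals $\tau(\pi)$, with weights $\theta_\pi>0$. If $f^{\rm in}(\tau)=0$, then $\xi_\tau=0$, because $F_\tau$ is a nonempty polytope. Otherwise $\bar\xi_\tau=\xi_\tau/f^{\rm in}(\tau)$ lies in $F_\tau$. Therefore

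$$\xi=\sum_\pi\theta_\pi\Bigl(\sum_{a\in\pi}\chi_a+\bar\xi_{\tau(\pi)}\Bigr),$$

which lies in $\operatorname{conv}(X)$ by Lemma 7. Adding the cone $\mathcal C$ of (9) and undoing the changes of variables gives a formulation for $\operatorname{conv}(BDIV)$.

We next bound the size. There are at most $2^dJM^4(2w_2+1)^{2r}$ pairs $(\alpha,y)$. Each contributes $(n+1)(2w_2+1)^r$ nodes, and each of these has at most $(2\omega+1)^p$ outgoing arcs. There are at most $(J+1)M^3(2w_2+1)^{2r}$ nodes $(v,y)$. Each polytope $F_\tau$ has $O(|\Phi_J|+np+r)$ constraints. By (12), the total is $(\gamma KL)^{O(d+r+1)}$.

The construction lists the sets (4) and the cells, builds the layers by (14) from sample points, enumerates the sets $Z_{\alpha,t}$, and finds the terminals by linear programming. Every remainder differs from its initial value by a multiple of $C_{\min}$ and is bounded as in (4). So all numbers have encoding length $(\gamma L)^{O(1)}$, and the time bound follows.

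Finally, consider minimizing a linear function. If no terminal is reachable, the set is empty. Otherwise the problem is unbounded exactly when the function decreases along a direction of $\mathcal C$. In the remaining case, minimize the function over each $F_\tau$ and use these values as terminal costs in a shortest path problem on $\mathcal N$. By Lemma 7 and (9), this gives an optimal point. □

**Corollary 9.** *For each of the following families, a compact extended formulation of the convex hull can be constructed in polynomial time.*

1. *The sets $CAP$ with divisible capacities and a fixed number $q$ of continuous variables. One may add arbitrary bounds on all variables, and a fixed number of constraints $\sum_ia_is_i+\sum_ta'_tC_tz_t\ge\beta$ with polynomially bounded integers $a_i,a'_t$.*
2. *The knapsack sets $\{z\in\mathbb R^n:\ \sum_tC_tG_tz_t\ge g,\ \underline z\le z\le\overline z,\ z_t\text{ integer for }t\in I\}$ with a fixed number of rows, divisible capacities, polynomially bounded integer columns $G_t$, and arbitrary bounds.*
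3. *The feasible sets of 4-block integer programs with fixed block dimensions and bounded matrix entries, and with arbitrary right-hand sides and bounds.*

*Proof.* In case 1, take $d=q$ and one block for each $z_t$, with $\Delta=1$ and at most $q+2$ rows. In case 2, take $d=0$ and one block for each variable. In case 3, take all capacities equal to one, write equations as pairs of inequalities, and impose the integrality of $s$ by further blocks. □

For example, the theorem applies to multi-item lot-sizing over a fixed number of periods, when items are made in full batches of divisible sizes and share a production capacity in each period. Each item is a block and each period gives a linking row. The number of items, the demands and the bounds on the numbers of batches are arbitrary.

## 7 Sets with No Small Formulation

Some restriction on $r$ and on $p$ is needed, since either the linking rows or a single block could hold an arbitrary 0-1 program with unit coefficients. We now examine the other assumptions.

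Let $COR_k=\operatorname{conv}\{yy^\top:y\in\{0,1\}^k\}$. Fiorini et al. [13] proved that its extended formulations have exponential size. Kaibel and Weltge [17] showed that they have at least $1.5^k$ inequalities. The same bound holds for any polytope that has $COR_k$ as a linear image.

**Proposition 10.** *In each of the following cases there is a set defined by (1) and (3), with $r=0$, $p\le12$ and $\Delta\le2$, whose convex hull has $COR_k$ as a linear image.*

1. *The capacities are $1$ and a given power of two $m$. The dimension $d$ is arbitrary, $K=1$, $n=d^2m^2+d$ and $k=d\log_2m$.*
2. *The capacities are $1$ and $2^k$, with $d=1$, $K=2^k$ and $n=O(k^2)$.*
3. *The capacities are polynomially bounded integers that need not be divisible, with $d=K=1$ and $n=O(k^2)$.*
4. *The capacities are powers of two not exceeding $2^k$, with $d=K=1$ and $n=O(k^2)$, but the variables of a block may use two different capacities.*

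*Proof.* Blocks of capacity one make $s$ integer and restrict it to a given range. If $\sigma$ is an integer-valued expression and $C$ a positive integer, the constraints $0\le\sigma-Cz\le C-1$ force an integer $z$ to equal $\lfloor\sigma/C\rfloor$. The product $y''$ of two 0-1 expressions $y,y'$ is given by $y''\ge0$, $y''\le y$, $y''\le y'$ and $y''\ge y+y'-1$.

*Case 1.* Let $s\in\{0,\dots,m-1\}^d$. For $0\le a<m$, the number $\lfloor(s_i+m-a)/m\rfloor$ is the indicator of $s_i\ge a$. For each $(i,a,i',a')$, use a block of capacity $m$ that holds the two indicators and their product. Every function of $(s_i,s_{i'})$ is a linear combination of these products. This applies to each entry of $yy^\top$, where $y$ lists the $k$ binary digits of $s$.

*Case 2.* Let $0\le s<2^k$. Its binary digits are $y_a=\lfloor s/2^a\rfloor-2\lfloor s/2^{a+1}\rfloor$, and $\lfloor s/2^a\rfloor=\lfloor2^{k-a}s/2^k\rfloor$. So a block of capacity $2^k$ can hold the four quotients that define $y_a$ and $y_{a'}$, together with $y_ay_{a'}$.

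*Case 3.* Let $\pi_1,\dots,\pi_k$ be the first $k$ primes, and let $1\le s\le\pi_1\cdots\pi_k$. Let $y_a$ indicate whether $\pi_a$ divides $s$. Every $y\in\{0,1\}^k$ occurs. With $C=\operatorname{lcm}(\pi_a,\pi_{a'})$ we have $y_ay_{a'}=\lfloor s/C\rfloor-\lfloor(s-1)/C\rfloor$, and a block of capacity $C$ holds both quotients.

*Case 4.* Let $s$ and $y$ be as in case 2. Two variables of capacity $2^a$ give $2^a\lfloor s/2^a\rfloor$ and $2^a\lfloor s/2^{a+1}\rfloor$, and hence the expression $\sigma_a=2^ay_a$. For $a\le a'$, put the variables for $\sigma_a$ and $\sigma_{a'}$ in one block, with a further variable $x\in2^a\mathbb Z$. The constraints

$$x\ge0,\qquad x\le\sigma_a,\qquad x\le\sigma_{a'},\qquad x\ge\sigma_a+\sigma_{a'}-2^{a'}$$

force $x=2^ay_ay_{a'}$. □

In case 1, every extended formulation has at least $1.5^k\ge m^{d/2}$ inequalities, which is $L^{\Omega(d)}$ when $m\ge d$. So the linear dependence on $d$ in the exponent of Theorem 8 cannot be improved, even for pure integer sets with two capacities.

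In cases 2–4 the sets can be written down in time polynomial in $k$. They have no compact formulation, and optimization over them is NP-hard because it includes the maximum cut problem. Moving the capacities of case 3 into the matrices $D_t$ also shows that a polynomial bound on $\Delta$ would not suffice.

## 8 Remarks and Open Questions

- The formulation (20)–(23) is of theoretical interest, and we have not tried to minimize its exponent. For the mixing set it is much larger than the one in [5]. Its size also depends on the number of scales, and hence on the encoding length of the data. Can this dependence on the capacities and right-hand sides be removed?

- Lemma 2 is applied to blocks with boundedly many variables. In the algorithmic literature, a block often has a bounded number of equations but arbitrarily many bounded variables. Does Theorem 8 extend to such blocks?

- For unit capacities, 4-block programs are fixed-parameter tractable [16, 18]. Proposition 10 rules out formulations whose exponent is independent of $d$, but says nothing about $r$. For fixed $d$, is there a formulation of size $f(r,p,\Delta,K)\,L^{O(d+1)}$?
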